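\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{The Optimal Tradeoff between Phases and Payload\\ in Over-the-Air Posterior Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian federated learning (FL) aggregates Gaussian posteriors, and existing over-the-air computation (AirComp) schemes for this task carry twice the payload of model averaging. The recent scheme of Hong, Seo, and Lee also splits the uplink into two phases separated by a broadcast. We ask what such phases are worth, and whether the doubling is necessary. In the limit of high resolution for the mean and high signal-to-noise ratio, we prove that optimal $r$-phase aggregation of mean-field posteriors takes exactly $1+1/r$ times the channel uses of averaging. With $m\times m$ covariance blocks, the factor is $1+(m+1)/(2r)$. The converse is non-asymptotic and covers arbitrary nonlinear encoders, joint coding across weights, and noiseless feedback. It rests on an entropy inequality of Kakeya type. It also shows that a first phase spent on precisions alone gains nothing to leading order. With two real channel uses per weight at signal-to-noise ratio $P$, every such two-phase scheme has worst-case squared error $\Omega(P^{-1})$ in the mean, whereas the two-phase optimum is $\Theta(P^{-4/3})$.
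\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model on data that stay on the edge devices \cite{McMahan}. When the local datasets are small and dissimilar, a point estimate does not say how far each device should be trusted. Bayesian FL therefore works with Gaussian approximations of the local posteriors and multiplies them \cite{FedPA,HSL}. The mean of the product is a precision-weighted average, which is a ratio of two sums over the devices.

Over-the-air computation (AirComp) obtains sums directly from the superposition of radio signals \cite{NG,GBS}, and existing schemes obtain the ratio from two of them. Sato and Ishibashi \cite{Sato} compute the numerator and the denominator in two slots, and truncate the weights to limit noise enhancement. Hong, Seo, and Lee \cite{HSL} introduce interaction. Their base station (BS) first aggregates the precisions and broadcasts the result, which the devices use to rescale their means in a second phase. Both designs send two values per model weight.

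The design of \cite{HSL} raises a question. The natural parameters of Gaussians add, so algebra alone does not call for a second phase. Does the additional phase reduce the airtime on a noisy channel, and if so, by how much?

The closest results concern digital protocols for minimizing a sum of quadratics. In dimension $m$, Tsitsiklis and Luo \cite{TL} show that $b$ bits of accuracy require $\Omega(mb)$ bits of communication, and Alistarh and Korhonen \cite{AK} extend this to many machines. These bounds do not depend on the number of rounds. Arjevani and Shamir \cite{AS} prove an $\Omega(m^2)$ bound for one round, and ask for multi-round bounds free of structural assumptions. The regression bounds of \cite{VWW,Ghadiri} are stated in terms of the bit length of the input. On the algorithmic side, a coarse preconditioner is combined with quantized residuals in \cite{ADA,Ghadiri}, as in classical iterative refinement \cite{Wilkinson}. Our protocol adapts that idea. To our knowledge, no previous converse shows it to be optimal for a given number of rounds, even for a scalar ratio.

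In this paper, we determine the tradeoff, including its leading constant. The contributions are the following.
\begin{itemize}
\item \emph{Aggregation without Doubling the Payload}: With $r$ phases, a $b$-bit global mean needs only $b/r$ bits of the global precision. We give a coded protocol, and an uncoded one whose guarantee does not depend on the number of devices.
\item \emph{Converse for Arbitrary Schemes}: Our main result is that these $b/r$ bits cannot be avoided. The bound holds for every model size and signal-to-noise ratio (SNR), with an additive loss that does not depend on $r$. For mean-field posteriors, the proof is self-contained and the constant is explicit.
\item \emph{Correlated Posteriors}: With covariance blocks, each free entry of the precision matrix costs $b/r$ bits. This also gives the leading term of the $r$-round bit complexity of minimizing a sum of two well-conditioned quadratics to high accuracy.
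\item \emph{Suboptimality of Sending Precisions First}: An $r$-phase scheme whose first phase carries only precisions obeys the converse for $r-1$ phases. To leading order, the ordering of \cite{HSL} thus costs as much as a single phase, however it is coded, while the best two-phase scheme saves a quarter of the airtime.
\end{itemize}

Section II collects the tools, and Section III defines the model. The protocols are given in Section IV and the converse in Section V. Section VI compares the resulting costs, and Section VII concludes.

\section{Background \& Preliminaries}
\subsection{Gaussian Conflation}
Let $K\ge2$ devices hold posteriors $q_k=\mathcal N(\mu_k,(H^2\Lambda_k)^{-1})$ on $\R^d$, where $H$ is a common scale. Fix weights $\pi_k>0$ with $\sum_k\pi_k=1$. The weighted conflation $\bar q\propto\prod_kq_k^{\pi_k}$ \cite{Hill,HSL} is $\mathcal N(\bar\mu,(H^2\bar\Lambda)^{-1})$, where
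\begin{equation}\label{eq:conf}
\bar\Lambda=\sum_k\pi_k\Lambda_k,\qquad \bar\mu=\bar\Lambda^{-1}\sum_k\pi_k\Lambda_k\mu_k .
\end{equation}
Each $\Lambda_k$ is symmetric and block diagonal, with $J=d/m$ blocks of size $m$. The mean-field case of \cite{HSL} is $m=1$. Put
\[
\kappa=(m+1)/2 .
\]
We identify such a matrix with the vector of its $\kappa d$ free entries, namely those on and above the diagonal. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\op$ is the operator norm.

\subsection{Entropy and Integral Inequalities}
Logarithms are binary, and $h$ denotes differential entropy. If $V\in\R^L$ can be estimated from $T$ with mean squared error (MSE) at most $L4^{-b}$, then the Gaussian maximum-entropy bound gives
\begin{equation}\label{eq:maxent}
h(V|T)\le L\left(\tfrac12\log(2\pi e)-b\right).
\end{equation}

Two published inequalities are used, and only for $m\ge2$. The first is due to Finner \cite{Finner}. Take real variables $t_{ij}=t_{ji}$ for $1\le i<j\le m+1$, and let $t_j=(t_{ij})_{i\ne j}$. For nonnegative integrable $g_j$ on $\R^m$,
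\begin{equation}\label{eq:finner}
\int\prod_{j=1}^{m+1}g_j(t_j)^{1/2}\,dt\le\prod_{j=1}^{m+1}\Big(\int g_j\Big)^{1/2}.
\end{equation}

The second is a special case of Duncan's algebraic Brascamp--Lieb inequality \cite[Thm.~1.5]{Duncan}. Let $\Omega\subset\R^N$ be open. Let $F_j:\Omega\to\R^m$ be finitely many smooth submersions whose fibers are intersections of $\Omega$ with affine subspaces, and let $p_j\in[0,1]$ satisfy $m\sum_jp_j=N$. Define $\mathrm{BL}(x)\in(0,\infty]$ as the least constant for which
\[
\int_{\R^N}\prod_jf_j\big(dF_j(x)v\big)^{p_j}dv\le\mathrm{BL}(x)\prod_j\Big(\int f_j\Big)^{p_j}
\]
holds for all nonnegative integrable $f_j$. Then, for all such $f_j$,
\begin{equation}\label{eq:duncan}
\int_\Omega\prod_jf_j(F_j(x))^{p_j}\frac{dx}{\mathrm{BL}(x)}\le C_{\rm D}\prod_j\Big(\int f_j\Big)^{p_j},
\end{equation}
where $C_{\rm D}$ depends only on the dimensions and exponents.

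\section{System Model}
We study one aggregation step with fixed local posteriors. For $s\ge0$, the posteriors are \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\Lambda_k-I\|_\op\le2^{-s-1},\qquad \|\mu_{k,l}\|\le\sqrt m
\end{equation}
for every device $k$ and block $l$. The intended coordinates are centered and whitened by the previous global posterior, and then divided by $H$. Thus $H$ is the spread of the local means in posterior standard deviations, and $s$ is the number of bits of the precisions known in advance. Admissibility implies $\frac12I\preceq\bar\Lambda\preceq\frac32I$ and $\|\bar\mu_l\|\le3\sqrt m$.

An \emph{$r$-phase scheme} uses $n=n_1+\dots+n_r$ real channel uses, with the $n_i$ fixed in advance. In phase $i$, the BS receives
\begin{equation}\label{eq:chan}
y_i=\sum_kx_{k,i}+z_i,\qquad z_i\sim\mathcal N(0,I_{n_i}),
\end{equation}
with independent noise. The signal $x_{k,i}$ is any measurable function of $(\mu_k,\Lambda_k)$, the earlier outputs $y_1,\dots,y_{i-1}$, and shared randomness $W$. Any private randomness is included in $W$. The power constraint is $\sum_i\E\|x_{k,i}\|^2\le nP$ for each device. Our protocols meet the stronger constraint that every symbol has amplitude at most $\sqrt P$.

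After phase $r$, the BS outputs $(\hat\mu,\hat\Lambda)$. For $a,b\ge0$, the scheme has \emph{accuracy $(a,b)$} if, for all admissible inputs,
\begin{equation}\label{eq:acc}
\E\|\hat\Lambda-\bar\Lambda\|^2\le\kappa d\,4^{-a},\qquad \E\|\hat\mu-\bar\mu\|^2\le d\,4^{-b}.
\end{equation}
For $a=0$, the first condition is met by $\hat\Lambda=I$. Let $\beta_r$ be the limit superior, as $d\to\infty$, of the least possible $n/d$. We will show that it is governed by the \emph{payload}
\begin{equation}\label{eq:B}
B_r=b+\kappa\big(\max\{a,\,b/r,\,s\}-s\big)\quad\text{bits per weight}.
\end{equation}

A scheme is \emph{precision-first} if $x_{k,1}$ depends only on $\Lambda_k$ and $W$. This is the ordering used in \cite{HSL}, with its scalar power normalizers treated as fixed. The local training that \cite{HSL} interleaves with the phases is outside our model.

The model also covers any fixed realization of nonzero fading gains known to the respective transmitters, with a complex subchannel counted as two real uses. Channel inversion gives our achievability results with $P$ multiplied by the smallest power gain. The converse holds with $P$ multiplied by the largest.

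\section{Multi-Phase Over-the-Air Posterior Aggregation}
\subsection{Coded AirComp for Small Sums}
Given an estimate $\hat\mu$, the local residuals $\pi_k\Lambda_k(\mu_k-\hat\mu)$ sum to $\bar\Lambda(\bar\mu-\hat\mu)$. As $\hat\mu$ improves, the sum becomes small, but heterogeneity keeps the individual terms large. Modular arithmetic lets us pay only for the range of the sum. The following lemma uses standard computation coding \cite{NG,GBS,Loeliger}. Write $R(P)=\frac12\log\frac{2P}{\pi e}$.

\begin{lemma}\label{lem:sum}
Fix $0<R<R(P)$ and $t\ge0$. Suppose that device $k$ holds $g_k\in\R^L$, and that a bound $\|\sum_kg_k\|_\infty\le\omega$ is known to all. With $n=\lceil L(t+\log(3K^2))/R\rceil$ symbols of amplitude at most $\sqrt P$, the BS can estimate every entry of $\sum_kg_k$ within $\omega2^{-t}$. The failure probability tends to zero as $L\to\infty$, uniformly in the $g_k$.
\end{lemma}
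\begin{proof}
Each device rounds its entries to the nearest integer multiples of $2\omega2^{-t}/K$. This changes each sum by at most $\omega2^{-t}$. The corresponding integer sums have magnitude at most $K2^t$, so they are determined by their residues modulo $Q=2\lfloor K2^t\rfloor+1$. Device $k$ takes its own residues in $\{0,\dots,Q-1\}$ as the base-$KQ$ digits of an integer $w_k$. No carries occur in $w=\sum_kw_k$. It therefore suffices to deliver $w<(KQ)^L\le2^{nR}$.

Take a prime $p>2^{nR}$ and a vector $\gamma\in\mathbb Z_p^n$. Device $k$ reduces $w_k\gamma/p$ modulo $1$ into $[-\frac12,\frac12)^n$, multiplies it by $2\sqrt P$, and transmits it. The BS selects the integer $0\le w'<2^{nR}$ for which $w'\gamma/p$ is closest to $y/(2\sqrt P)$ on the torus $\R^n/\mathbb Z^n$.

Fix $\epsilon>0$ and put $\varrho=(1+\epsilon)/(2\sqrt P)$. With probability tending to one, $\|z\|\le(1+\epsilon)\sqrt n$. An error then requires an integer $0<|v|<2^{nR}$ such that $v\gamma/p$ is within $\varrho\sqrt n$ of $z/(2\sqrt P)$ on the torus. This event does not involve $w$. For uniform $\gamma$, the vector $v\gamma$ is uniform. Surrounding each grid point by a cube of side $1/p$ and comparing volumes bounds the probability of the event by
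\[
2^{nR+1}\big(2\pi e(\varrho+1/(2p))^2\big)^{n/2}.
\]
This tends to zero for small $\epsilon$. Some fixed $\gamma$ does at least as well as the average.
\end{proof}

\subsection{Posterior Aggregation by Iterative Refinement}
Set $t=\max\{a,b/r,s\}$, $\delta=2^{-b/r-3}$, and $e_i=3\sqrt m\,(2\delta)^i$. Algorithm~\ref{alg} acquires a coarse precision once and reuses it in every phase. All its sums are computed by Lemma~\ref{lem:sum}.

\begin{algorithm}[ht]
\caption{$r$-Phase Over-the-Air Posterior Aggregation}\label{alg}
\begin{algorithmic}[1]
\State $\hat\mu^{(0)}\leftarrow0$
\State In phase 1, compute $\sum_k\pi_k(\Lambda_k-I)$ within $2^{-t}/(64m)$ per entry, and add $I$ to obtain $\hat\Lambda$
\For{$i=1$ to $r$}
\State In phase $i$, compute $g=\sum_k\pi_k\Lambda_k(\mu_k-\hat\mu^{(i-1)})$ within $\delta e_{i-1}/(8m)$ per entry, obtaining $\hat g$
\State BS rounds $\hat\Lambda^{-1}\hat g$ to multiples of $\delta e_{i-1}/\sqrt m$ and broadcasts it
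\State All parties add this correction to $\hat\mu^{(i-1)}$ to obtain $\hat\mu^{(i)}$
\EndFor
\State BS outputs the Euclidean projection of $(\hat\mu^{(r)},\hat\Lambda)$ onto $\{\max_l\|\mu_l\|\le3\sqrt m,\ \frac12I\preceq\Lambda\preceq\frac32I\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
For $P>\pi e/2$,
\[
\beta_r\le\frac{B_r+(r+\kappa)\log(384mK^2)}{R(P)} .
\]
\end{theorem}
\begin{proof}
Suppose first that no decoding error occurs. Then $\|\hat\Lambda-\bar\Lambda\|_\op\le2^{-t}/64\le\delta/8$, and $\|\hat\Lambda^{-1}\|_\op\le4$. We show by induction that every block of $\bar\mu-\hat\mu^{(i)}$ has norm at most $e_i$. This holds for $i=0$.

If it holds for $i-1$, then $g=\bar\Lambda(\bar\mu-\hat\mu^{(i-1)})$ satisfies $\|g\|_\infty\le2e_{i-1}$. Lemma~\ref{lem:sum} thus applies with $\omega=2e_{i-1}$. Before rounding, the new error is
\[
\hat\Lambda^{-1}\big[(\hat\Lambda-\bar\Lambda)(\bar\mu-\hat\mu^{(i-1)})+g-\hat g\big].
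\]
Its blocks have norm at most $4(\delta/8+\delta/8)e_{i-1}=\delta e_{i-1}$. Rounding adds at most $\delta e_{i-1}/2$, which completes the induction.

Since $e_r\le\frac34\sqrt m\,2^{-b}$, both bounds in \eqref{eq:acc} hold with slack. The projection does not increase the errors, and it keeps them bounded when decoding fails. Hence \eqref{eq:acc} holds for large $d$.

Lemma~\ref{lem:sum} is used once with $L=\kappa d$, $\omega=2^{-s-1}$, and resolution $t-s+\log(32m)$. It is used $r$ times with $L=d$ and resolution $b/r+\log(128m)$. Adding the lengths and letting $R\to R(P)$ proves the theorem.
\end{proof}

Each correction takes $b/r+O_m(1)$ bits per weight to broadcast. To leading order, the feedback is therefore just the global mean, which the BS must distribute in any case.

\subsection{An Uncoded Protocol}
The gain does not depend on long codes. It can also be obtained by scalar modulo modulation, in the spirit of \cite{KZ}.

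\begin{proposition}\label{prop}
Let $m=1$, $P>1$, and $P\ge50r\ln P$. For every $K$ and $d$, there is an $r$-phase scheme with $r+1$ symbols per weight, each of amplitude at most $\sqrt P$, such that
\[
\tfrac1d\E\|\hat\mu-\bar\mu\|^2\le\big(50r\ln P/P\big)^r+4(r+1)P^{-r}.
\]
\end{proposition}
\begin{proof}
Treat each weight separately, so that $|\bar\mu|\le1$. In this proof, let $\delta=\sqrt{2r\ln P/P}\le1/5$ and $e_i=(5\delta)^i$. Except with probability at most $(r+1)P^{-r}$, all $r+1$ noise samples have magnitude at most $\delta\sqrt P$. Assume that they do.

In phase 1, device $k$ spends one symbol on $2\sqrt P\pi_k(\Lambda_k-1)$. The BS clips $1+y/(2\sqrt P)$ to $[\frac12,\frac32]$ and obtains $\hat\Lambda$ with $|\hat\Lambda-\bar\Lambda|\le\delta/2$.

Start from $\hat\mu^{(0)}=0$. In phase $i$, device $k$ sends $\sqrt P\pi_k\Lambda_k(\mu_k-\hat\mu^{(i-1)})/(2e_{i-1})$, reduced modulo $2\sqrt P$ into $[-\sqrt P,\sqrt P)$. If $|\bar\mu-\hat\mu^{(i-1)}|\le e_{i-1}$, the unreduced sum plus noise has magnitude at most $(\frac34+\delta)\sqrt P<\sqrt P$. The BS recovers it by the same reduction, and so obtains $\hat g$ within $2\delta e_{i-1}$ of $\bar\Lambda(\bar\mu-\hat\mu^{(i-1)})$. The update $\hat\mu^{(i)}=\hat\mu^{(i-1)}+\hat g/\hat\Lambda$ then has error at most $(\delta+4\delta)e_{i-1}=e_i$. Clipping the output to $[-1,1]$ bounds the squared error by $4$ on the exceptional event.
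\end{proof}

\section{Converse Analysis}
\subsection{The Progress Available in One Phase}
For $m=1$, the natural parameters of a device are a point in the plane, and $\bar\mu$ is the slope of the sum of these points. The BS needs each point only in the direction transverse to that slope. However, a device does not know the slope until it has heard from the others. It must either wait for a later phase or also reveal its position along the slope. The following inequality quantifies this choice for arbitrary distributions.

\begin{lemma}\label{lem:ex}
Let $X=(A,u)$ and $Y=(A',u')$ be independent, each consisting of a symmetric block-diagonal matrix and a vector in $\R^d$. Suppose that they have bounded densities of compact support in $\R^{(1+\kappa)d}$, and that $\frac12I\preceq A+A'\preceq\frac32I$ almost surely. Put $\bar\mu=(A+A')^{-1}(u+u')$. Then
\begin{equation}\label{eq:ex}
h(\bar\mu|Y)\ge h(\bar\mu|X)+\frac1\kappa\,h(A|\bar\mu,Y)-c_md,
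\end{equation}
where $c_m\ge0$ depends only on $m$. One may take $c_1=5$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

For $m=1$, the proof is an entropy version of C\'ordoba's argument for the planar Kakeya maximal function \cite{Cordoba}, and the inequality is a counterpart of the Radon transform estimate in \cite{OS}. For $m\ge2$, the symmetry of the precision matrix must be exploited to obtain the coefficient $1/\kappa$.

\subsection{Lower Bound on the Channel Uses}
\begin{theorem}\label{thm:conv}
For every $d$ divisible by $m$ and every $P>0$, any $r$-phase scheme of accuracy $(a,b)$ satisfies
\begin{equation}\label{eq:conv}
\frac nd\ge\frac{B_r-C}{\frac12\log(1+2P)},
\end{equation}
where
\[
C=3+L_\pi+\kappa(c_m+3+2L_\pi+\log m),\qquad L_\pi=\tfrac12\log\frac1{\pi_1\pi_2}.
\]
If $r\ge2$ and the scheme is precision-first, then \eqref{eq:conv} holds with $B_{r-1}$ in place of $B_r$.
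\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

For mean-field posteriors with equal weights, $C=11+3\log K$. The numerators in Theorems~\ref{thm:ach} and~\ref{thm:conv} differ by a quantity independent of $a$, $b$, $s$, and $P$. The difference of the denominators tends to $\frac12\log(\pi e)$ as $P\to\infty$.

\begin{corollary}\label{cor:main}
Fix $m$, $r$, $a$, $s$, and the weights $\pi_k$. Then
\[
\lim_{P\to\infty}\ \limsup_{b\to\infty}\ \frac{\beta_r\cdot\frac12\log P}{b}=1+\frac{m+1}{2r},
\]
and the same holds with $\liminf$. With a fixed number $\beta>0$ of channel uses per weight and $d\to\infty$, the least worst-case MSE per weight of the global mean is
\[
\Theta\big(P^{-\beta r/(r+\kappa)}\big)\qquad\text{as }P\to\infty .
\]
For precision-first schemes with $r\ge2$, both statements hold with $r-1$ in place of $r$.
\end{corollary}
\begin{proof}
Here $B_r=(1+\kappa/r)b+O(1)$, and both denominators are $\frac12\log P+O(1)$. This gives the first statement. It also shows that the largest attainable $b$ is $\frac{\beta r}{2(r+\kappa)}\log P+O(1)$, which gives the second. A precision-first scheme attains the bounds for $r-1$ phases by leaving its first phase empty.
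\end{proof}

\section{Comparison of Aggregation Schemes}
\subsection{Payload and Error Decay}
An ordinary weighted average costs $b+O(1)$ bits per weight, by Lemma~\ref{lem:sum} and the rate-distortion bound \eqref{eq:maxent}. Table~\ref{tab} compares posterior aggregation with this baseline. Each row is the optimum over all schemes of its type, by Corollary~\ref{cor:main}. For $m=1$ and $\beta=r+1$, the optimal MSE is $\Theta(P^{-r})$, so Proposition~\ref{prop} is optimal up to logarithmic factors.

\begin{table}[ht]
\centering
\caption{Optimal High-Resolution Performance for Mean-Field Posteriors}\label{tab}
\begin{tabular}{l|c|c}
\hline
Type of scheme & Channel uses relative to averaging & MSE with two uses per weight\\\hline\hline
One phase & $2$ & $\Theta(P^{-1})$\\
Two phases, precision-first & $2$ & $\Theta(P^{-1})$\\
Two phases & $3/2$ & $\Theta(P^{-4/3})$\\
$r$ phases & $1+1/r$ & $\Theta(P^{-2r/(r+1)})$\\\hline
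\end{tabular}
\end{table}

\subsection{Effect of Heterogeneity}
Suppose that the goal is $\E\,\mathrm{KL}[\bar q\|\hat q]\le d\varepsilon^2$, where $\varepsilon\le1\le H$, $\hat q=\mathcal N(\hat\mu,(H^2\hat\Lambda)^{-1})$, and $\frac12I\preceq\hat\Lambda\preceq\frac32I$. The Kullback--Leibler divergence is
\[
\tfrac12\big[\operatorname{tr}(\hat\Lambda\bar\Lambda^{-1})-d-\ln\det(\hat\Lambda\bar\Lambda^{-1})+H^2(\hat\mu-\bar\mu)^\intercal\hat\Lambda(\hat\mu-\bar\mu)\big].
\]
Since $x-1-\ln x$ is comparable to $(x-1)^2$ on $[\frac13,3]$, this is within constant factors of $\|\hat\Lambda-\bar\Lambda\|^2+H^2\|\hat\mu-\bar\mu\|^2$. The goal thus corresponds to $a=\log(1/\varepsilon)+O(1)$ and $b=\log(H/\varepsilon)+O(1)$. For $s=0$, the payload is, up to a constant,
\[
\log\frac H\varepsilon+\kappa\max\Big\{\log\frac1\varepsilon,\ \frac1r\log\frac H\varepsilon\Big\}.
\]
This stops decreasing in $r$ exactly when $H\le\varepsilon^{-(r-1)}$. The value of interaction therefore comes from heterogeneity. When the local means lie within a bounded number of standard deviations of each other, one phase is optimal to leading order.

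\subsection{Digital Links}
\begin{corollary}
Two machines hold quadratics $(w-\mu_k)^\intercal\Lambda_k(w-\mu_k)$ on $\R^m$ that satisfy \eqref{eq:adm} with $s=0$. In each of $r$ rounds, they simultaneously send binary messages of fixed lengths to a server, which may broadcast freely. The server must output the minimizer of the sum with MSE at most $m4^{-b}$. The least total number of uplink bits, over all randomized protocols, is
\[
2mb+\frac{m(m+1)}{r}\,b+O_m(r).
\]
\end{corollary}
\begin{proof}
Take $d=m$, $\pi_1=\pi_2=\frac12$, and $a=0$. For the upper bound, run Algorithm~\ref{alg} and send the integers $w_k$ of Lemma~\ref{lem:sum} directly. For the lower bound, let $U_i$ and $V_i$ in Appendix~\ref{app:conv} be the messages. Their likelihoods are still bounded and still factor, and the total length is at least $I(X;T_r)+I(Y;T_r)$. Now apply \eqref{eq:final}.
\end{proof}

For fixed $m$ and $r$ and high accuracy, this is a multi-round bound free of structural assumptions. In particular, neither Krylov methods nor adaptive preconditioners improve the leading term of iterative refinement in this regime.

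\section{Conclusion}
We determined the value of additional phases in over-the-air aggregation of Gaussian posteriors. The doubled payload of mean-field Bayesian FL is the case $r=1$ of the factor $1+1/r$, and a first phase devoted to precisions alone does not reduce it. The results are worst-case, high-resolution statements about one aggregation step. The additive constants in the two theorems grow with $\log K$, and the converse constant is not explicit for $m\ge2$. They do not settle the best design at low SNR or its effect on test accuracy.

\appendices
\section{Proof of Lemma~\ref{lem:ex}}\label{app:ex}
We first show that a distribution of large entropy spans large simplices. For $m=1$, this is a non-sharp logarithmic Hardy--Littlewood--Sobolev inequality \cite{CL}. Related determinant inequalities appear in \cite{Gressman}.

\begin{lemma}\label{lem:simplex}
Let $\theta_0,\dots,\theta_m$ be i.i.d.\ in $\R^m$, with a bounded density of compact support. Then
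\[
\E\log|\det(\theta_1-\theta_0,\dots,\theta_m-\theta_0)|\ge h(\theta_0)-\gamma_m,
\]
where $\gamma_m$ depends only on $m$, and $\gamma_1<4$.
\end{lemma}
\begin{proof}
Add an independent copy $\theta_{m+1}$, and let $\xi_0,\dots,\xi_m$ be its barycentric coordinates with respect to $\theta_0,\dots,\theta_m$. Let $D_j$ be the absolute determinant of the simplex that omits $\theta_j$. The logarithm of the modulus of a nonzero polynomial is locally integrable, so $\E\log D_j$ is finite. Cramer's rule gives $|\xi_j|=D_j/D_{m+1}$. By exchangeability, $\E\log|\xi_j|=0$.

Put $\alpha=(m+1)/(m+2)$ and
\[
Z_m=\int_{\R^m}\prod_{j=0}^m|x_j|^{-\alpha}\,dx_1\cdots dx_m,\qquad x_0=1-\sum_{j\ge1}x_j .
\]
This is the convolution of $m+1$ copies of $|x|^{1/(m+2)-1}$, evaluated at $1$. It is finite, because $|x|^{p-1}*|x|^{q-1}$ is a finite multiple of $|x|^{p+q-1}$ whenever $p,q>0$ and $p+q<1$. Gibbs' inequality gives
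\[
h(\xi_1,\dots,\xi_m\,|\,\theta_0,\dots,\theta_m)\le\log Z_m+\alpha\sum_{j=0}^m\E\log|\xi_j|=\log Z_m .
\]
The left side equals $h(\theta_{m+1})-\E\log D_{m+1}$, so we may take $\gamma_m=\log Z_m$. Finally, $Z_1=3\Gamma(\frac13)^2/\Gamma(\frac23)<16$.
\end{proof}

\subsection{Reduction}
Let $\sigma=\E\log\det(A+A')\le d\log\frac32$. For fixed $Y$, the map $(A,u)\mapsto(A,\bar\mu)$ has Jacobian $1/\det(A+A')$. Hence
\begin{equation}\label{eq:chain}
h(X)=h(\bar\mu|Y)+h(A|\bar\mu,Y)+\sigma .
\end{equation}
The same substitution shows that the conditional densities of $\bar\mu$, given $Y$ or given $X$, are uniformly bounded and have uniformly bounded support. All terms are therefore finite. It suffices to prove
\begin{equation}\label{eq:proj}
h(X)+\kappa h(\bar\mu|X)\le(1+\kappa)\big(h(\bar\mu|Y)+\sigma\big)+c_m'd
\end{equation}
for some $c_m'\ge0$, with $c_1'=4$. Substituting \eqref{eq:chain} then gives \eqref{eq:ex} with $c_m=1+c_m'/\kappa$.

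Take independent copies $Y^{(0)},\dots,Y^{(m+1)}$ of $Y$, also independent of $X$. Let $\bar\mu^{(j)}$ be the mean formed from $X$ and $Y^{(j)}$. Given $X$, these means are i.i.d. Choose any $m+1$ of them, and let $G_l$ be the absolute determinant of the simplex spanned by their $l$-th blocks. Lemma~\ref{lem:simplex} and subadditivity give
\begin{equation}\label{eq:det}
\sum_{l=1}^J\E\log G_l\ge\sum_{l=1}^Jh(\bar\mu_l|X)-J\gamma_m\ge h(\bar\mu|X)-J\gamma_m .
\end{equation}

\subsection{The Mean-Field Case}
Let $m=1$, and fix $Y^{(0)}$ and $Y^{(1)}$. In coordinate $l$,
\[
u_l-A_l\bar\mu_l^{(j)}=A_l'^{(j)}\bar\mu_l^{(j)}-u_l'^{(j)},\qquad j=0,1 .
\]
These equations determine $(A_l,u_l)$ whenever $\bar\mu_l^{(0)}\ne\bar\mu_l^{(1)}$, which holds almost surely. Thus $X\mapsto(\bar\mu^{(0)},\bar\mu^{(1)})$ is injective on a set of probability one. Its absolute Jacobian is
\[
\prod_l\frac{|\bar\mu_l^{(0)}-\bar\mu_l^{(1)}|}{(A_l+A_l'^{(0)})(A_l+A_l'^{(1)})}.
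\]
Changing variables and using \eqref{eq:det},
\[
2h(\bar\mu|Y)\ge h(\bar\mu^{(0)},\bar\mu^{(1)}\,|\,Y^{(0)},Y^{(1)})\ge h(X)+h(\bar\mu|X)-4d-2\sigma .
\]
This is \eqref{eq:proj}.

\subsection{The Block Case}
Let $m\ge2$. Fix all the copies of $Y$, consider one block, and omit its index. For $x=(A,u)$ and $0\le j\le m+1$, define
\[
S_j=A+A'^{(j)},\qquad \theta_j=F_j(x)=S_j^{-1}(u+u'^{(j)}),
\]
on the open set $\Omega$ where every $S_j$ is positive definite. Each equation $F_j(x)=\theta$ is affine in $x$, and
\[
dF_j(x)(\dot A,\dot u)=S_j^{-1}(\dot u-\dot A\theta_j).
\]
Choose $p_0=1$ and $p_1=\dots=p_{m+1}=\frac12$. Then $\sum_jp_j=1+\kappa$, so \eqref{eq:duncan} applies with $N=(1+\kappa)m$.

\emph{1) The Brascamp--Lieb constant:} For $1\le j\le m+1$, put
\[
v_j=\theta_j-\theta_0,\qquad D_j=(-1)^j\det(v_i)_{i\ne j},\qquad\Delta=\prod_{j=1}^{m+1}|D_j| .
\]
We claim that
\begin{equation}\label{eq:weight}
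\frac1{\mathrm{BL}(x)}\ge\psi(x):=\Delta^{1/2}\prod_{j=0}^{m+1}(\det S_j)^{-p_j}.
\end{equation}
We may assume $\Delta>0$. By Cramer's rule, the vectors $w_j=D_jv_j$ sum to zero. Any $m$ of them have absolute determinant $\Delta$.

Put $t_{ij}=w_i^\intercal\dot Aw_j$. The congruence $\dot A\mapsto(t_{ij})_{i\le j\le m}$ has absolute determinant $\Delta^{m+1}$. Since $t_{i,m+1}=-\sum_{j\le m}t_{ij}$, replacing each $t_{ii}$ by $t_{i,m+1}$ has determinant $\pm1$. Hence $t=(t_{ij})_{i<j\le m+1}$ is a coordinate system for $\dot A$, with $dt=\Delta^{m+1}d\dot A$.

Moreover, $t_j=(t_{ij})_{i\ne j}=M_j\dot Av_j$, where $M_j$ has rows $D_jw_i^\intercal$ for $i\ne j$. Thus $|\det M_j|=|D_j|^m\Delta$. For nonnegative integrable $g_j$ and any $\zeta\in\R^m$, inequality \eqref{eq:finner} gives
\begin{align}
\int\prod_{j=1}^{m+1}g_j(\zeta-\dot Av_j)^{1/2}d\dot A
&\le\Delta^{-(m+1)}\prod_{j=1}^{m+1}\Big(|D_j|^m\Delta\int g_j\Big)^{1/2}\nonumber\\
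&=\Delta^{-1/2}\prod_{j=1}^{m+1}\Big(\int g_j\Big)^{1/2}.\label{eq:inner}
\end{align}
In the integral defining $\mathrm{BL}(x)$, set $g_j=f_j\circ S_j^{-1}$, so that $\int g_j=\det S_j\int f_j$. Substitute $\zeta=\dot u-\dot A\theta_0$, apply \eqref{eq:inner}, and integrate against $g_0(\zeta)\,d\zeta$. This proves \eqref{eq:weight}.

\emph{2) Passage to entropy:} We use the standard duality between such inequalities and entropy \cite{CCE}. Let $Z$ have a bounded density $f$ with compact support in $\Omega$, and let $f_j$ be the density of $F_j(Z)$. Jensen's inequality, \eqref{eq:duncan}, and \eqref{eq:weight} give
\[
\E\log\frac{\psi(Z)\prod_jf_j(F_j(Z))^{p_j}}{f(Z)}\le\log C_{\rm D}.
\]
Equivalently,
\[
h(Z)+\E\log\psi(Z)\le\sum_jp_jh(F_j(Z))+\log C_{\rm D}.
\]
Apply this to the law of the block $X_l$ given the earlier blocks $X_{<l}$. With the copies of $Y$ fixed, $\bar\mu^{(j)}_{<l}$ is a function of $X_{<l}$, so $\sum_lh(\bar\mu_l^{(j)}|X_{<l})\le h(\bar\mu^{(j)})$. Summing over $l$ and averaging over the copies yields
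\[
h(X)+\tfrac12\sum_l\E\log\Delta_l\le(1+\kappa)\big(h(\bar\mu|Y)+\sigma\big)+J\log C_{\rm D}.
\]
Each $\Delta_l$ is a product of $2\kappa$ simplex determinants. By \eqref{eq:det}, the second term on the left is at least $\kappa(h(\bar\mu|X)-J\gamma_m)$. This proves \eqref{eq:proj}, and hence Lemma~\ref{lem:ex}.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\emph{1) Random inputs:} Give the devices $k\ge3$ the fixed input $\Lambda_k=I$, $\mu_k=0$. For $k=1,2$, draw the free entries of $\Lambda_k-I$ uniformly from $[-2^{-s-1}/m,\,2^{-s-1}/m]$. Draw the entries of $\Lambda_k\mu_k$ uniformly from $[-\frac12,\frac12]$. All draws are independent, and the inputs are admissible. Put
\begin{align*}
X=(A,u)&=(\pi_1\Lambda_1,\ \pi_1\Lambda_1\mu_1),\\
Y=(A',u')&=(\pi_2\Lambda_2+(1-\pi_1-\pi_2)I,\ \pi_2\Lambda_2\mu_2).
\end{align*}
Then $\bar\Lambda=A+A'$ and $\bar\mu=(A+A')^{-1}(u+u')$. Also,
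\begin{equation}\label{eq:prior}
\frac{h(X)+h(Y)}{2d}=-L_\pi-\kappa(L_\pi+s+\log m).
\end{equation}
Let $\sigma=\E\log\det\bar\Lambda$ as before, and note that $\frac12\log(2\pi e)+\sigma/d<3$.

\emph{2) Separating the devices:} Write $z_i=z_i'+z_i''$ with independent terms of covariance $I/2$, and define
\[
U_i=x_{1,i}+z_i',\qquad V_i=x_{2,i}+z_i'',\qquad T_i=(W,U_1,V_1,\dots,U_i,V_i).
\]
By induction, $T_i$ determines $y_1,\dots,y_i$, so $T_r$ determines the output. Given $W$, the likelihood of $T_i$ is a bounded function of $X$ times a bounded function of $Y$. The same is true of $(T_{i-1},U_i)$ and of $(T_{i-1},V_i)$. Conditioned on any of these, $X$ and $Y$ are therefore independent with bounded densities, and Lemma~\ref{lem:ex} applies.

In particular, $V_i$ is independent of $X$ given $(T_{i-1},U_i)$. The Gaussian capacity bound and concavity give
\begin{equation}\label{eq:cap}
I(X;T_r)=\sum_iI(X;U_i|T_{i-1})\le\frac n2\log(1+2P),
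\end{equation}
and likewise for $Y$. The conditional form of \eqref{eq:chain} is
\begin{equation}\label{eq:cchain}
h(X|T_i)=h(\bar\mu|Y,T_i)+h(A|\bar\mu,Y,T_i)+\sigma .
\end{equation}
Its left side is finite by \eqref{eq:cap}. Both entropies on the right are bounded above, so they are finite as well.

\emph{3) One phase:} Define
\[
\phi_i=\frac{h(\bar\mu|X,T_i)+h(\bar\mu|Y,T_i)}{2d},\qquad
\lambda=\frac{h(A|\bar\mu,Y,T_r)+h(A'|\bar\mu,X,T_r)}{2\kappa d}.
\]
Apply Lemma~\ref{lem:ex} conditionally on $G=(T_{i-1},U_i)$, and average. Its three entropies satisfy
\begin{align*}
h(\bar\mu|Y,G)&=h(\bar\mu|Y,T_i),\\
h(\bar\mu|X,G)&=h(\bar\mu|X,T_{i-1}),\\
h(A|\bar\mu,Y,G)&\ge h(A|\bar\mu,Y,T_r).
\end{align*}
The first line holds because $V_i$ is independent of $X$ given $(Y,G)$. The second holds because $U_i$ is independent of $Y$ given $(X,T_{i-1})$. The third holds because conditioning reduces entropy. Adding the corresponding inequality with the devices exchanged gives
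\begin{equation}\label{eq:rec}
\phi_i\ge\phi_{i-1}+\lambda-c_m,\qquad i=1,\dots,r .
\end{equation}

\emph{4) All phases:} The vector $u$ is independent of $(A,Y,T_0)$. Hence
\[
h(\bar\mu|Y,T_0)\ge h(\bar\mu|A,Y,T_0)=d\log\pi_1-\sigma,
\]
and similarly for the other device. Together with \eqref{eq:maxent} and \eqref{eq:acc}, this gives
\begin{equation}\label{eq:ends}
\phi_0+\sigma/d\ge-L_\pi,\qquad\phi_r+\sigma/d\le3-b .
\end{equation}
Summing \eqref{eq:rec} now yields $\lambda\le(3+L_\pi-b)/r+c_m$.

Two further bounds on $\lambda$ are available. Given $(Y,T_r)$, the matrix $\hat\Lambda-A'$ estimates $A$ with the error in \eqref{eq:acc}, and symmetrically for $A'$. Thus \eqref{eq:maxent} gives $\lambda\le3-a$. Removing the conditioning altogether gives $\lambda\le-s$. Combining the three bounds,
\begin{equation}\label{eq:lam}
\lambda\le-\max\{a,\,b/r,\,s\}+c_m+3+L_\pi .
\end{equation}
By \eqref{eq:cchain} and its counterpart for $Y$, followed by \eqref{eq:prior}, \eqref{eq:ends}, and \eqref{eq:lam},
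\begin{equation}\label{eq:final}
\frac{I(X;T_r)+I(Y;T_r)}{2d}=\frac{h(X)+h(Y)}{2d}-\phi_r-\frac\sigma d-\kappa\lambda\ge B_r-C .
\end{equation}
With \eqref{eq:cap}, this proves \eqref{eq:conv}.

\emph{5) Precision-first schemes:} Here $T_1$ is a function of $A$, $A'$, $W$, and the noise. Hence $u$ is independent of $(A,Y,T_1)$, and $u'$ is independent of $(A',X,T_1)$. The first bound in \eqref{eq:ends} therefore holds for $\phi_1$. Summing \eqref{eq:rec} over $i=2,\dots,r$ replaces $b/r$ by $b/(r-1)$ in \eqref{eq:lam}, and $B_r$ by $B_{r-1}$ in \eqref{eq:final}. This completes the proof.

\end{document}
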